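# Optimal Regret at Near-Linear Cost in Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Multi-Agent Multi-Armed Bandits (MAMABs) with $N$ agents, $K$ actions per agent, and rewards given by a factor graph of elimination width $w$. The optimal regret is asymptotically $C^\star_\theta\log T$, where $C^\star_\theta$ is the value of a program of exponential size. Vannella, Proutiere and Jeong shrink this program to $O(NK^{w+1})$ constraints, at the price of a larger regret constant. We show that this price can be unbounded, and that it can be avoided. On every factor graph, a program larger than theirs by a factor $\mathrm{poly}(1/\varepsilon,\log N)$ approximates $C^\star_\theta$ within $1+\varepsilon$. At bounded width it is solved in time near-linear in $N$. The resulting algorithm attains the exact constant $C^\star_\theta$ and has a finite-time bound with a polynomial remainder. On bounded-degree networks with bounded means and a stable optimum, its regret is at most $(1+\varepsilon)C^\star_\theta\log T$ from a horizon polynomial in $N$. If such a network is planar, the computation is polynomial too, although the width may be of order $\sqrt N$.

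## 1 Introduction

In a MAMAB, each of $N$ agents picks one of $K$ actions. The team earns a sum of noisy local rewards, each depending on a few agents. The model describes coordination tasks such as tuning the antennas of a radio network [5, 17]. The optimal way to explore is given by a convex program with $K^N$ variables and constraints, whose value $C^\star_\theta$ is the smallest achievable coefficient of $\log T$ in the regret.

Vannella, Proutiere and Jeong [17] replace this program by surrogates with $O(m+NK^{w+1})$ constraints, where $m$ is a tuning parameter. Their main result [17, Thm. 6.1] states that the ESM algorithm satisfies $\limsup_T R(T)/\log T\le \xi\, C^\diamond_\theta(m)$, with $\xi$ arbitrarily close to one. Here $C^\diamond_\theta(m)\ge C^\star_\theta$ is the value of a mean-field surrogate ($\diamond=\mathrm{MF}$) or, on acyclic graphs, of a locally tree-like one ($\diamond=\mathrm L$). The additive term in their proof is proportional to $K^N$.

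**Contributions.** We replace $C^\diamond_\theta(m)$ by $C^\star_\theta$ on all factor graphs, using programs of nearly the size of the smallest surrogate.

*1) A reduction with arbitrarily small loss.* We approximate the lower bound problem within $1+\varepsilon$ by a program with $O(NK^{w+1}\varepsilon^{-3}\log^5(2N/\varepsilon))$ constraints, plus one per reward parameter. This number does not depend on the gaps. At bounded width, the program is solved in near-linear time (Theorem 5.3). Some approximation is necessary, since computing $C^\star_\theta$ is NP-hard even on stars (Proposition 4.2).

*2) An optimal algorithm with a finite-time bound.* Budgeted Sampling for MAMABs (BSM) satisfies $R(T)/\log T\to C^\star_\theta$ (Theorem 6.1), whereas $C^\diamond_\theta(m)/C^\star_\theta$ is unbounded (Proposition 7.1). When degrees, means and a stability margin are bounded, the remainder in our bound is near-linear in $N$. The leading term then dominates at polynomial horizons (Corollary 7.2).

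*3) Graphs of large width.* On planar and geometric networks, the same regret bound holds with a computation that depends on the stability margin instead of the width (Lemma 5.4). At a fixed margin and a polynomial horizon it is polynomial in $N$. On a square grid, ESM needs $K^{\Omega(\sqrt N)}$ operations.

## 2 Related Work

The lower bound goes back to Graves and Lai [12] and was specialized to semi-bandits in [8]. OSSB [7] attains it, provided the lower bound problem can be solved. Wagenmaker and Foster [18] obtain instance-optimal bounds with polynomial lower-order terms in a general setting, but no efficient implementation for exponentially many actions. The oracle-efficient algorithm of [19] is not shown to attain $C^\star_\theta$. BSM follows the estimate, plan and test pattern of [12, 15, 18].

For factored rewards, [1] already uses tree decompositions, and [5, 14] analyze UCB and Thompson sampling. These works do not match $C^\star_\theta$.

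Besides [17], the closest work is by Cuvelier, Combes and Gourdin [9]. They solve the lower bound problem for semi-bandits given budgeted linear maximization and a compact description of the convex hull of the actions. Junction trees supply versions of both, so polynomial time at bounded width is to be expected from their approach, and we do not count it as our contribution. Their running time is a polynomial of high degree in the dimension and in the magnitude of the integer means. Ours is near-linear in $N$ and polylogarithmic in the gaps. Their assumptions exclude planar networks, where finding the best action is NP-hard.

We borrow several tools. Flows on a dynamic program are due to [16], and the encoding of variable elimination by linear inequalities to [13]. Our solver is that of [11]. Section 5.3 uses Baker's shifting technique [4], which was applied to stable planar instances of independent set in [2]. Randomized lengths and costs are used in [3] to approximate restricted shortest paths in near-linear time. Our interpolation step is similar in spirit, but must produce linear constraints and handle branching.

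## 3 Problem Setting

**Rewards.** The global actions form $\mathcal A=[K]^N$, with $K\ge2$. There are $\rho$ factors, with nonempty scopes $\mathcal S_e\subseteq[N]$, and $a_e$ is the restriction of $a$ to $\mathcal S_e$. An *entry* is a pair $i=(e,a_e)$, and we say that $a$ *uses* it. There are $\tilde A=\sum_eK^{|\mathcal S_e|}$ entries, each with an unknown mean $\theta_i$. Playing $a$ reveals an independent $\mathcal N(\theta_i,1/2)$ sample of each entry it uses. The mean reward $\theta(a)$ is the sum of these means.

**Regret.** As in [17], the best action $a^\star$ is unique. In particular every agent lies in some scope, and $N,\rho\le\tilde A$. Let $\Delta(a)=\theta(a^\star)-\theta(a)$ and $R(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme positive gaps, and $\kappa=\Delta_{\max}/\Delta_{\min}$.

Write $\mathrm{dist}(a,b)=|\{e:a_e\ne b_e\}|$. Let $I(a)$ be the set of entries used by $a$ and not by $a^\star$, and let $|a|=|I(a)|$. The *margin* is
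$$\mu=\min_{a\ne a^\star}\Delta(a)/|a|\ \ge\ \Delta_{\min}/\rho .$$
It measures how far all the means can move before the best action changes. The learner does not know it.

**Computation.** We are given an order for variable elimination (VE) [10] in which every generated table involves at most $w$ agents. This width is denoted $A_{\mathcal O}$ in [17]. Running times of our algorithms count operations on real numbers. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 4 Regret Lower Bound

An *allocation* is a vector $v\in\mathbb R_{\ge0}^{\mathcal A}$. Its *mass* is $\|v\|=\sum_av_a$, its *cost* is $\sum_av_a\Delta(a)$, and its marginals are $\tilde v_i=\sum_{a\text{ uses }i}v_a$. It is *feasible* if
$$\sum_{i\in I(a)}\tilde v_i^{-1}\le\Delta(a)^2\qquad\text{for all }a\in\mathcal A.\tag{1}$$
Let $C^\star_\theta$ be the least cost of a feasible allocation. For $\{a^\star\}\subsetneq\mathcal B\subseteq\mathcal A$, define $C(\mathcal B)$ in the same way, with both the support of $v$ and the constraints (1) restricted to $\mathcal B$.

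**Theorem 4.1** ([17, Thm. 4.1], after [8, 12])**.** *If an algorithm has regret $o(T^\alpha)$ for every instance and every $\alpha>0$, then $\liminf_TR(T)/\log T\ge C^\star_\theta$.*

On acyclic graphs, [17] removes the exponential number of variables at no loss. The constraints remain hard even there.

**Proposition 4.2.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $C^\star_\theta$ within $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, even for star graphs with $K=2$.*

The proof is in App. E.

## 5 Lower Bound Approximations

### 5.1 Variable reduction

A *circuit* is an acyclic digraph whose nodes, called gates, are all reachable from a root $o$. There are three kinds of gates:

- a *leaf* $g$ has a cost $c_g\ge0$ and a set of entries $I_g$;
- a *sum gate* has two children with disjoint sets of descendants;
- a *choice gate* has one or more children.

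A *trace* from $g$ follows both children at each sum gate and one child at each choice gate. Its cost $c(\tau)$ is the total cost of its leaves. The circuit *represents* $\mathcal B$ if there is a map $\tau\mapsto a$ from root traces onto $\mathcal B$ such that $c(\tau)=\Delta(a)$ and the sets $I_g$ of the leaves of $\tau$ partition $I(a)$.

Let $S$ be the number of gates and arcs. Let $n_g$ be the largest number of leaves in a trace from $g$, and $n=n_o$. Let $\delta_g$ be the least cost of a root trace that visits $g$. All these numbers are computed in two passes over the circuit.

**Lemma 5.1.** *VE builds a circuit that represents $\mathcal A$, with $n=N$ and $S=O(NK^{w+1})$.*

The construction is standard and is recalled in App. A.2. A *flow* consists of nonnegative numbers $f_g$ on the gates and $f_{gh}$ on the arcs such that
$$f_h=\sum_gf_{gh}\ \ (h\ne o),\qquad f_{gh}=f_g\ \ (g\text{ a sum gate}),\qquad \sum_hf_{gh}=f_g\ \ (g\text{ a choice gate}).\tag{2}$$
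Draw a root trace by moving from a choice gate $g$ to its child $h$ with probability $f_{gh}/f_g$. By induction from the root, $g$ is visited with probability $f_g/f_o$. A flow thus encodes an allocation on $\mathcal B$ from which we can sample. It has mass $f_o$, cost $\sum_{g\text{ leaf}}c_gf_g$, and marginals $\tilde v_i=\sum_{g:\,i\in I_g}f_g$ on the entries not used by $a^\star$. Conversely, any allocation on $\mathcal B$ gives a flow with the same mass, cost and marginals, by adding up traces.

### 5.2 Constraint reduction

Fix a circuit representing $\mathcal B$. In this subsection and in Apps. B and C, $\Delta_{\min}$ and $\kappa$ refer to $\mathcal B$. Note that $\Delta_{\min}$ is the least $\delta_g$ over leaves with $I_g\neq\emptyset$.

For $u\ge0$, let $\ell(a)=\sum_{i\in I(a)}u_i$. We want to express "$\ell(a)\le\Delta(a)^2$ for all $a$" with few inequalities. The square does not split over factors. However, by Cauchy–Schwarz,
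$$\frac{(c+c')^2}{s+s'}\le\frac{c^2}{s}+\frac{c'^2}{s'},\tag{3}$$
with equality when $(s,s')$ is proportional to $(c,c')$. So the square does split if a unit *budget* is shared out along the circuit. Rounding the budget at every gate would accumulate an error proportional to the depth, which can be $N$. We therefore round only the share of the smaller child, and interpolate the share of the larger one.

Let $\varepsilon\in(0,1]$ and set
$$\gamma=\frac{\varepsilon}{20},\qquad \alpha=\Big\lceil\frac1\gamma\log\frac{3n}{\gamma^2}\Big\rceil,\qquad \beta=\frac{\gamma}{3\log_2(2n)},\qquad 1+\eta=(1+\beta)^{1/\alpha}.$$
Let $J$ be the least integer with $p_0:=(1+\beta)^{-J}\le\gamma/n$. Define a coarse grid and a fine grid on $[p_0,1]$:
$$\mathcal Q=\{(1+\beta)^{-j}:0\le j\le J\},\qquad \mathcal P=\{(1+\eta)^{-j}:0\le j\le\alpha J\}.$$
For $q\in\mathcal Q$, let $q^-=q/(1+\beta)$ if $q>p_0$, and let $p_0^-=0$.

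Introduce a real variable $U_g(p)$ for each gate $g$ and each $p\in\mathcal P$. Extend $U_g$ to $[p_0,1]$ by interpolating *linearly in $1/p$*. For all $p\in\mathcal P$, impose
$$U_g(p)\ge\sum_{i\in I_g}u_i-c_g^2/p\qquad\text{for each leaf }g,\tag{4}$$
$$U_g(p)\ge U_h(p)\qquad\text{for each child $h$ of a choice gate }g.\tag{5}$$
For each sum gate $g$ with children $h,h'$, labelled so that $n_h\ge n_{h'}$, and each $q\in\mathcal Q$ with $q^-\le p$, impose
$$U_g(p)\ge U_h\big(\max\{p-q^-,p_0\}\big)+U_{h'}(q)-\gamma\delta_g^2/n.\tag{6}$$
Finally, impose
$$U_o(1)\le\gamma\Delta_{\min}^2.\tag{7}$$
These inequalities are linear in $(u,U)$.

**Lemma 5.2.** *Let $u\ge0$.*

1. *If (4)–(7) hold for some $U$, then $\ell(a)\le e^{2\gamma}\Delta(a)^2$ for all $a\in\mathcal B$.*
2. *If $\ell(a)\le e^{-5\gamma}\Delta(a)^2$ for all $a\in\mathcal B$, then (4)–(7) hold for some $U$ with $U_o(1)\le0$.*

The proof, in App. B, is the main technical step. The reduced lower bound problem is the convex program
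$$\min_{f\ge0,\ u\ge0,\ U}\ \sum_{g\text{ leaf}}c_gf_g\quad\text{s.t. (2), (4)–(7), and }u_i\tilde v_i\ge e^{2\gamma}\text{ for all }i\in\textstyle\bigcup_gI_g.\tag{8}$$

**Theorem 5.3.** *Program (8) has $O(\tilde A+S\varepsilon^{-3}\log^5(2n/\varepsilon))$ variables and constraints. Its value lies in $[C(\mathcal B),(1+\varepsilon)C(\mathcal B)]$.*

*An allocation feasible for $\mathcal B$, with cost at most $(1+\varepsilon)C(\mathcal B)$ and mass at most $3\tilde A\rho/\Delta_{\min}^2$, can be computed in expected time polynomial in $S$, $\tilde A$, $1/\varepsilon$ and $\log\kappa$. For the circuit of Lemma 5.1, where $C(\mathcal B)=C^\star_\theta$, the expected time is*
$$(N+\rho)\big(K^{w+1}\varepsilon^{-1}\log(2\tilde A\kappa)\big)^{O(1)}.\tag{9}$$

The proof is in App. C.

### 5.3 Width reduction

Call the graph *$\omega$-layered*, with $\omega\geq1$, if the agents are divided into numbered layers so that two conditions hold. First, each scope lies in two consecutive layers. Second, for every $L$, any $L$ consecutive layers come with an elimination order of width at most $\omega L$ when the other agents are held fixed.

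If the graph joining agents that share a scope is planar, one can take $\omega=3$ [4, 6]. For a geometric example, place the agents in the plane, with at most $\omega$ in any closed unit square and with scopes of diameter at most one. Horizontal unit strips, eliminated from left to right, are then suitable layers.

**Lemma 5.4.** *Let the graph be $\omega$-layered, and let the means within each factor differ by at most $D$. Given $a^\star$ and an integer $L\ge40D^2/(\varepsilon\mu^2)$, one can compute a feasible allocation with cost at most $(1+\varepsilon)C^\star_\theta$ and mass at most $4\tilde A\rho/\Delta_{\min}^2$ in expected time $(\tilde AK^{\omega L})^{O(1)}$.*

The proof is in App. A.3.

## 6 The BSM algorithm

BSM works in stages and does not need the horizon. Each stage plans for a slightly pessimistic version of the estimated instance.

**Planning.** A *planner* receives an estimate $\hat\theta$, a radius $r$ and an accuracy $\varepsilon$. It either declines, or returns a candidate $\hat a$ and an allocation $v$. Let $\theta^+$ be obtained from $\hat\theta$ by adding $3r$ to each entry not used by $\hat a$. We require:

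- **(P1)** If the planner accepts, $\hat\theta(\hat a)-\hat\theta(a)\ge8r\,\mathrm{dist}(a,\hat a)$ for all $a$.
- **(P2)** If it accepts, $v$ is feasible for $\theta^+$, has cost at most $(1+\varepsilon)C^\star_{\theta^+}$ under $\theta^+$, and has mass at most $\tilde A\rho/r^2$.
- **(P3)** It accepts whenever $\hat\theta$ has margin at least $10r$.

Under (P1), $\theta^+$ has best action $\hat a$ and margin at least $5r$. The *elimination planner* finds $\hat a$ by VE, checks (P1) by a second VE pass, and applies Theorem 5.3 to $\theta^+$. The *layered planner*, given in App. D.1, uses Lemma 5.4 instead.

Let $\mathcal A_0$ be a set of actions that together use every entry. One can always take $|\mathcal A_0|\le\tilde A$. Set
$$\lambda=\log(2\tilde A),\qquad \phi_k=\lambda k^3+k,\qquad m_k=\lceil40k^2\log(2\tilde Ak)\rceil .$$

**Algorithm 1: BSM**, with accuracies $\varepsilon_k\in(0,1]$. For stage $k=1,2,\dots$, with $r=1/k$:

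1. **Estimation.** Play each action of $\mathcal A_0$ for $m_k$ rounds. Let $\hat\theta$ be the empirical means of these rounds.
2. **Planning.** Call the planner on $(\hat\theta,r,\varepsilon_k)$. If it declines, end the stage.
3. **Exploration.** Draw $\lceil(1+1/k)\phi_k\|v\|\rceil$ actions independently from $v/\|v\|$ and play them. Also play each action of $\mathcal A_0$ for $m_k$ rounds, and $\hat a$ for $\lceil k^2\phi_k\rceil$ rounds. Let $N_i$ and $\bar\theta_i$ be the counts and empirical means of this step alone.
4. **Test.** The stage *passes* if $\|\bar\theta-\hat\theta\|_\infty\le r$ and $N_i\ge\phi_k\tilde v_i$ for each entry not used by $\hat a$. Otherwise end the stage.
5. **Exploitation.** If stage $k-1$ passed with the same candidate, add $\lambda k^3$ to $\Lambda$. Otherwise set $\Lambda=\lambda k^3$. Play $\hat a$ for $\lceil e^\Lambda\rceil$ rounds.

**Upper bound.** The following is our main result. It is proved in App. D.2.

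**Theorem 6.1.** *Consider any factor graph, any $\theta$ with a unique best action, and any planner. For $T\ge2$, let $H=2+1/\mu+(\log T/\lambda)^{1/4}$.*

1. *If $\varepsilon\in[0,1]$ and $\varepsilon_k\le\varepsilon+1/k$ for all $k$, then*
$$R(T)\le(1+\varepsilon)C^\star_\theta\log T+O\Big(\lambda H^3\big[(1+1/\mu)C^\star_\theta+|\mathcal A_0|\Delta_{\max}\log H\big]\Big).\tag{10}$$
2. *If $\varepsilon_k\to0$, however slowly, then $R(T)/\log T\to C^\star_\theta$.*
3. *On an event of probability at least $1-1/\tilde A$, only $O(H)$ stages start by round $T$. Given this event, the expected time of the elimination planner in stage $k$ is (9), with $\varepsilon_k$ in place of $\varepsilon$. If the graph is $\omega$-layered and the means lie in $[0,1]$, that of the layered planner is $\tilde A^{O(1)}K^{O(\omega k^2/\varepsilon_k)}$.*

Outside the planner, a round only requires drawing a trace and updating $\rho$ averages. Unlike the proof in [17], ours needs neither uniqueness of the optimal allocation nor their Assumption D.1.

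## 7 Examples

### 7.1 Comparison with ESM

Recall how $C^\diamond_\theta(m)$ is defined in [17]. The $m$ best suboptimal actions keep their constraints (1). For the others, $\Delta(a)$ is replaced by the $m$-th smallest positive gap $\Delta_m$. For $\diamond=\mathrm{MF}$, the allocation must also satisfy $v_a=\sum_jz_{j,a_j}$ for $a\ne a^\star$, with $z\ge0$.

**Proposition 7.1.** *For $K=2$ and each $N\ge3$, the ratio $C^{\mathrm{MF}}_\theta(m)/C^\star_\theta$ is unbounded in $\theta$ for every $m$. The same holds for $C^{\mathrm L}_\theta(m)/C^\star_\theta$ for every $m<2^{N-2}$.*

*Proof.* Give each agent its own factor. Action $0$ is best. Action $1$ loses $\delta<1/N$ for the first $N-2$ agents, and loses $1$ for the last two. The constraints of single-agent deviations imply the others, so $C^\star_\theta=(N-2)/\delta+2$. Write $\tilde v_j$ for the marginal of action $1$ of agent $j$.

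If $m<2^{N-2}$, then $\Delta_m\le N\delta$. Hence $\tilde v_N\ge(N\delta)^{-2}$, and $C^{\mathrm L}_\theta(m)\ge(N\delta)^{-2}$.

In the mean-field case, $\tilde v_j=2^{N-1}z_{j,1}+2^{N-2}\sum_{l\ne j}(z_{l,0}+z_{l,1})$. Hence the cost is at least $\tilde v_{N-1}+\tilde v_N\ge\tilde v_1/2\ge1/(2\delta^2)$. Let $\delta\to0$. ∎

### 7.2 Large sparse networks

**Corollary 7.2.** *Fix $K$, $d$, $\mu_0>0$ and $\varepsilon\in(0,1]$. Consider instances with means in $[0,1]$, margin at least $\mu_0$, and all degrees of the factor graph at most $d$. There is a constant $c_0$, independent of $N$, such that BSM with $\varepsilon_k=\varepsilon$ and a suitable $\mathcal A_0$ satisfies*
$$R(T)\le(1+2\varepsilon)C^\star_\theta\log T\qquad\text{for all }T\ge(2N)^{c_0}.$$
*For $T$ polynomial in $N$, the total planning time, in the sense of Theorem 6.1(3), is $N\,\mathrm{polylog}\,N$ if $w$ is bounded. It is polynomial in $N$ if $\omega$ is bounded.*

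*Proof.* Greedily colour the agents with $d^2$ colours so that agents in a common scope get different colours. The actions that are constant on each colour class use every entry, so we can take $|\mathcal A_0|\le K^{d^2}$.

A single-agent deviation has gap at most $d$. By (1), each factor therefore has an entry, not used by $a^\star$, with $\tilde v_i\ge d^{-2}$. The cost of a feasible $v$ is thus at least $\mu\sum_av_a|a|\ge\mu\rho/d^2$. Since $\Delta_{\max}\le\rho$, we get $\Delta_{\max}\le d^2C^\star_\theta/\mu_0$.

Put $x=\log T/\lambda$. The remainder in (10), divided by $C^\star_\theta\log T$, is at most a constant depending on $(K,d,\mu_0)$ times $H^3(\log H)/x$. This tends to zero as $x\to\infty$, uniformly in $N$. As $\tilde A\le dNK^d$, the first claim follows. For the second, note that $H$ is bounded and $\kappa\le\rho/\mu_0$. ∎

## 8 Conclusions

The optimal regret constant of a MAMAB can be approached with a program of nearly the size of one VE pass. On stable planar networks it can be approached in polynomial time, whatever the width.

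Our results are theoretical. The constants and logarithmic factors are large, and we have not tested BSM numerically. Two questions remain open. The program size is linear in $K^{w+1}$, but the solving time (9) is only polynomial in it. Also, Corollary 7.2 needs a margin bounded away from zero, and it would be useful to allow a few weak spots in the network.

## References

[1] K. Amin, M. Kearns, U. Syed. Graphical models for bandit problems. *UAI*, 2011.

[2] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, C. Dan. Bilu–Linial stability, certified algorithms and the independent set problem. arXiv:1810.08414.

[3] V. Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.

[4] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[5] E. Bargiacchi et al. Learning to coordinate with coordination graphs in repeated single-stage multi-agent decision problems. *ICML*, 2018.

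[6] H. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theoret. Comput. Sci.*, 1998.

[7] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.

[8] R. Combes, M. S. Talebi, A. Proutiere, M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.

[9] T. Cuvelier, R. Combes, E. Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. *ALT*, 2021.

[10] R. Dechter. Bucket elimination: a unifying framework for reasoning. *Artif. Intell.*, 1999.

[11] S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. *STOC*, 2021. arXiv:2011.05365.

[12] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

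[13] C. Guestrin, D. Koller, R. Parr, S. Venkataraman. Efficient solution algorithms for factored MDPs. *JAIR*, 2003.

[14] T. Jin, H.-L. Hsu, W. Chang, P. Xu. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. arXiv:2312.15549.

[15] T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

[16] R. K. Martin, R. Rardin, B. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 1990.

[17] F. Vannella, A. Proutiere, J. Jeong. Statistical and computational trade-off in multi-agent multi-armed bandits. *NeurIPS*, 2023.

[18] A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.

[19] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

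# Appendix

## A Lower bound proofs

### A.1 Elementary bounds

If $\Delta_{\min}$ is the least positive gap in $\mathcal B$, then
$$1/\Delta_{\min}\le C(\mathcal B)\le\tilde A\rho/\Delta_{\min}.\tag{11}$$
Indeed, the constraint of an action of gap $\Delta_{\min}$ forces mass at least $\Delta_{\min}^{-2}$ on suboptimal actions. For the upper bound, consider each entry $i\in\bigcup_{a\in\mathcal B}I(a)$, and add weight $\rho/\Delta(a^i)^2$ to a best action $a^i\in\mathcal B$ using it. Each term on the left of (1) is then at most $\Delta(a)^2/\rho$.

### A.2 Proof of Lemma 5.1

When VE eliminates agent $l$, it collects the current tables involving $l$. Their sum $Q_l$ depends on a set $B_l$ of at most $w+1$ agents. VE replaces them by the message $M_l=\max_{a_l}Q_l$. Put $c_l=M_l-Q_l\ge0$. The sum of all current tables starts at $\theta(a)$, increases by $c_l(a_{B_l})$ at step $l$, and ends at $\theta(a^\star)$. Hence
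$$\Delta(a)=\sum_lc_l(a_{B_l}).$$

For each assignment $x$ of $B_l$, create a leaf $(l,x)$ of cost $c_l(x)$. Its entries are the pairs $(e,x_e)$ with $x_e\ne a^\star_e$, where $e$ is an original factor collected at step $l$.

For each assignment $y$ of $B_l\setminus\{l\}$, create a choice gate $(l,y)$ with one child for each extension $x$ of $y$ to $B_l$. This child combines, through a chain of sum gates, the leaf $(l,x)$ and the choice gates $(j,x_{B_j\setminus\{j\}})$ of the messages $M_j$ collected at step $l$. The root combines in the same way the choice gates of the messages with empty scope.

A root trace chooses each $a_l$ once and visits exactly the leaves $(l,a_{B_l})$. So the circuit represents $\mathcal A$ and $n=N$. Each message is collected at most once, so $S=O(NK^{w+1})$. ∎

For later use, call a set of gates that differ only in their assignment a *block*. The blocks form a binary tree, and arcs go from a block to its children. Each block has $O(K^{w+1})$ gates and outgoing arcs.

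### A.3 Proof of Lemma 5.4

For $j\in\mathbb Z_L$, let $X_j$ be the union of the layers congruent to $j$ modulo $L$. Let $\mathcal B$ be the set of actions that agree with $a^\star$ on some $X_j$. Fixing $X_j$ leaves an instance of width at most $\omega L$. A choice gate above the $L$ circuits given by Lemma 5.1 therefore represents $\mathcal B$, with $S=O(LNK^{\omega L+1})$.

Put $\nu=\varepsilon/40$. Since $\mu\le D$, we have $1/L\le D/(\mu L)\le D^2/(\mu^2L)\le\nu$. Draw $j$ uniformly, and let $a^j$ be $a$ with the agents of $X_j$ reset to $a^\star$. Each scope meets at most two sets $X_j$. So each $i\in I(a)$ lies in $I(a^j)$ with probability at least $1-2\nu$.

Let $t_j$ count the entries of $I(a)$ whose scope meets $X_j$. Then $\Delta(a^j)\le\Delta(a)+Dt_j$. Also $t_j\le|a|\le\Delta(a)/\mu$ and $\mathbb Et_j\le2|a|/L$. Therefore
$$\mathbb E\Delta(a^j)\le(1+2\nu)\Delta(a),\qquad \mathbb E\Delta(a^j)^2\le(1+6\nu)\Delta(a)^2.$$

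Push an optimal allocation forward by the random map $a\mapsto a^j$, and divide it by $1-2\nu$. No marginal appearing in (1) decreases, so $C(\mathcal B)\le\frac{1+2\nu}{1-2\nu}C^\star_\theta$. Conversely, if $v$ is feasible for $\mathcal B$, then for every $a\in\mathcal A$,
$$(1-2\nu)\sum_{i\in I(a)}\tilde v_i^{-1}\le\mathbb E\sum_{i\in I(a^j)}\tilde v_i^{-1}\le(1+6\nu)\Delta(a)^2.$$
So $\frac{1+6\nu}{1-2\nu}v$ is feasible for $\mathcal A$.

Apply Theorem 5.3 to $\mathcal B$ with accuracy $\varepsilon/3$, and rescale in this way. The cost is at most $e^{\varepsilon/3+13\nu}C^\star_\theta\le(1+\varepsilon)C^\star_\theta$. The scaling factor is below $4/3$, which gives the mass bound. The time bound follows from $1/\varepsilon\le L$ and $\kappa\le\rho L$. ∎

## B Constraint reduction

We prove Lemma 5.2. For a trace $\tau$, let $\ell(\tau)$ be the sum of $u_i$ over the entries of its leaves.

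### B.1 Proof of part 1

Fix a root trace whose action is $a\ne a^\star$. For each gate $g$ it visits, let $\tau_g$ be its subtrace from $g$, and let $j_g$ be the number of sum gates in $\tau_g$. We show by induction from the leaves that
$$U_g(p)\ge\ell(\tau_g)-\frac{c(\tau_g)^2}{p}-\frac{j_g\gamma\Delta(a)^2}{n}\qquad\text{for all }p\in[p_0,1].$$
The right side is affine in $1/p$, so it suffices to treat $p\in\mathcal P$. Leaves and choice gates follow from (4) and (5).

At a sum gate, let $c=c(\tau_h)$ and $c'=c(\tau_{h'})$. Put $s'=pc'/(c+c')$, or $s'=0$ if $c+c'=0$. Let $q$ be the least element of $\mathcal Q$ with $q\ge s'$. Then $q^-\le s'\le p$, and $p':=\max\{p-q^-,p_0\}\ge p-s'$. Hence
$$c^2/p'+c'^2/q\le(c+c')^2/p.$$
Inequality (6) and $\delta_g\le\Delta(a)$ complete the induction.

At the root, $j_o<n$. Taking $p=1$ and using (7) gives $\ell(a)\le(1+2\gamma)\Delta(a)^2$. ∎

### B.2 Proof of part 2

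For $s>0$, let
$$F_g(s)=\max_{\tau\text{ from }g}\big\{\ell(\tau)-c(\tau)^2/s\big\}.$$
This function is continuous and nondecreasing. By (3), at a sum gate,
$$F_h(s)+F_{h'}(s')\le F_g(s+s').\tag{12}$$
We cannot take $U=F$, because interpolation overestimates $F$ at its kinks. We first smooth $F$, and then inflate its argument slightly.

**Step 1: a bound on $F$.** Let $s_0=e^{4\gamma}$, so that $s_0+\gamma\le e^{5\gamma}$. Take a cheapest root trace through $g$, and replace its subtrace from $g$ by an arbitrary $\tau$. The hypothesis and (3) give
$$\ell(\tau)\le e^{-5\gamma}(c(\tau)+\delta_g)^2\le c(\tau)^2/s_0+\delta_g^2/\gamma.$$
The original subtrace has cost at most $\delta_g$, so $F_g(s_0)\ge-\delta_g^2$. Thus $|F_g(s_0)|\le\delta_g^2/\gamma$.

**Step 2: smoothing.** Let $Z\ge1$ satisfy $\mathbb P(Z>z)=z^{-\alpha}$ for $z\geq1$. Define the nondecreasing function
$$G_g(s)=\mathbb E\,F_g(\min\{sZ,s_0\})=F_g(s_0)-\int_0^{s_0}\big(1-s^\alpha/\sigma^\alpha\big)_+\,dF_g(\sigma).$$
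The integral shows that $G_g$ is a concave function of $s^\alpha$. By Jensen's inequality, for any positive random variable $X$ taking finitely many values,
$$\mathbb E\,G_g(X)\le G_g(\|X\|_\alpha),\qquad\text{where }\|X\|_\alpha=(\mathbb EX^\alpha)^{1/\alpha}.\tag{13}$$

Next, at a sum gate, whenever $s+s'\le t\le e^{3\gamma}$,
$$G_h(s)+G_{h'}(s')\le G_g(t)+\gamma\delta_g^2/n.\tag{14}$$
To see this, use the same $Z$ in the three expectations. If $tZ\le s_0$, nothing is truncated and (12) applies. Otherwise, the two integrands on the left exceed the one on the right by at most $3\delta_g^2/\gamma$, by Step 1 and $\delta_h,\delta_{h'}\le\delta_g$. This second case has probability at most $e^{-\alpha\gamma}\le\gamma^2/(3n)$.

**Step 3: the choice of $U$.** Let $\Gamma=(1+\beta)/(1-\beta)\le e^{3\beta}$. Define
$$\psi_g(s)=\Gamma^{\lfloor\log_2n_g\rfloor}\big(s+2(n_g-1)p_0\big),\qquad U_g(p)=G_g(\psi_g(p))\quad(p\in\mathcal P).$$
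Then $p\le\psi_g(p)\le e^\gamma(1+2\gamma)\le e^{3\gamma}$.

Inequality (4) holds because $U_g(p)\ge F_g(p)$. Inequality (5) holds because $F_g\ge F_h$ and $\psi_g\ge\psi_h$. Also $U_o(1)\le F_o(s_0)\le0$, which gives (7).

**Step 4: inequality (6).** Let $p'=\max\{p-q^-,p_0\}$, and let $p_+$ be the least point of $\mathcal P$ with $p_+\ge p'$. Then $p_+\le p$. By the definition of the interpolation, $U_h(p')=\mathbb E\,U_h(P)$. Here $P$ equals $p_+/(1+\eta)$ with some probability $\pi$ and $p_+$ otherwise, and $\mathbb E[1/P]=1/p'$. The last condition reads $p_+-p'=\pi\eta p'$.

We have $\mathbb E(P/p_+)^\alpha=1-\pi\beta/(1+\beta)$. Using $(1-x)^{1/\alpha}\le1-x/\alpha$ and $\beta\ge\alpha\eta$,
$$\|P\|_\alpha\le p_+-(1-\beta)\pi\eta p_+\le(1-\beta)p'+\beta p_+\le p-(1-\beta)q^-+p_0 .$$
By (13) and Minkowski's inequality,
$$U_h(p')\le G_h\big(\psi_h(\|P\|_\alpha)\big).$$

Let $k=\lfloor\log_2n_g\rfloor$. Since $n_g=n_h+n_{h'}\ge2n_{h'}$, the exponent in $\psi_{h'}$ is at most $k-1$. Also $q\le(1+\beta)q^-+p_0$. Therefore
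$$\begin{aligned}\psi_h(\|P\|_\alpha)+\psi_{h'}(q)&\le\Gamma^k\big[p-(1-\beta)q^-+(2n_h-1)p_0\big]+\Gamma^{k-1}\big[(1+\beta)q^-+(2n_{h'}-1)p_0\big]\\&\le\psi_g(p),\end{aligned}$$
because the terms in $q^-$ cancel. Now (14), with $t=\psi_g(p)$, gives (6). ∎

## C Solving the reduced program

We prove Theorem 5.3.

**Size and value.** We have $|\mathcal Q|=O(\gamma^{-1}\log^2(n/\gamma))$ and $|\mathcal P|=O(\gamma^{-2}\log^3(n/\gamma))$, which gives the size. By Lemma 5.2(1), every feasible point of (8) satisfies $\sum_{i\in I(a)}\tilde v_i^{-1}\le e^{-2\gamma}\ell(a)\le\Delta(a)^2$. Conversely, let $v^\star$ be optimal for $C(\mathcal B)$, with $v^\star_{a^\star}=0$. By Lemma 5.2(2), the pair $v=e^{7\gamma}v^\star$, $u_i=e^{-5\gamma}/\tilde v^\star_i$ extends to a feasible point. Finally, $e^{7\gamma}\le1+\varepsilon$.

**The solver.** We use the following result.

**Theorem C.1** ([11, Thm. 1.1])**.** *Consider $\min\{c^\top x:Ax=b,\ x^-\le x\le x^+\}$, where $A$ has full row rank and $M$ columns. Let $W=\|x^+-x^-\|_2$. Join two rows of $A$ when they share a variable, and suppose a tree decomposition of this graph of width $\tau$ is given. Suppose some feasible point is at distance at least $r$ from each bound. For $0<\xi\le1/2$, a feasible point within $\xi\|c\|_2W$ of the optimum can be found in expected time $\tilde O(M\tau^2\log(W/(\xi r)))$.*

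**A linear program.** Rescale the means so that $\Delta_{\min}=1$. Put $V=\tilde A\rho$ and $R=(SV\kappa/\gamma)^4$. By (11) and (1), we have $C(\mathcal B)\ge1$, $\|v^\star\|\le V$ and $\kappa^{-2}\le\tilde v_i^\star\le V$.

Restrict the flow variables to $[1/R,3V]$, the $u_i$ to $[1/R,R]$, and the $U_g(p)$ to $[-R,R]$. Replace each constraint $u_i\tilde v_i\ge e^{2\gamma}$ by
$$u_i/\sigma+\sigma\tilde v_i\ge2e^{2\gamma}\qquad\text{for all }\sigma\in\{e^{j\gamma}:j\in\mathbb Z\}\cap[1/R,R].\tag{15}$$
Some $\sigma$ is within a factor $e^\gamma$ of $\sqrt{u_i/\tilde v_i}$, so (15) implies the constraint it replaces. Turn each inequality into an equality with a slack variable in $[0,R^3]$.

The matrix has full row rank. Each former inequality has its own slack variable. Each equation of (2), listed from the root down, has a variable absent from the earlier ones.

**An interior point.** Take the flow of $e^{10\gamma}v^\star$. For each arc, add weight $\gamma/(S\kappa)$ on a root trace using that arc. Take $u_i=e^{-5\gamma}/\tilde v_i^\star$. Take $U$ from App. B.2, and increase $U_g$ by $\gamma/(2S)$ times the largest number of gates in a trace from $g$.

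Then (4)–(7) hold with slack at least $\gamma/(2S)$. Since $u_i\tilde v_i\ge e^{5\gamma}$, (15) holds with slack at least $\gamma$. The flow variables lie in $[\gamma/(S\kappa),2V]$, the $u_i$ lie in $[1/(2V),\kappa^2]$, and $|U_g(p)|\le\kappa^2/p_0+1$. So this point is at distance at least $1/R$ from each bound. Its cost is at most $e^{10\gamma}C(\mathcal B)+\gamma$.

Solve the linear program to additive accuracy $\gamma$. The resulting allocation is feasible for $\mathcal B$. It has mass at most $3V$ and cost at most $e^{12\gamma}C(\mathcal B)\le(1+\varepsilon)C(\mathcal B)$. The logarithm in Theorem C.1 is $O(\log R)$. The tree decomposition with a single bag gives the polynomial bound.

**Near-linear time.** Consider the circuit of App. A.2. Entries with the same scope and the same assignment have equal marginals, so let them share one variable $u_i$ and one copy of (15). The interior point respects this identification. A block of leaves then has at most $(K+1)^{w+1}$ such variables.

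Assign $f_g$ and $U_g$ to the block of $g$, assign $f_{gh}$ to the block of $h$, and assign $u_i$ to the block of its leaves. Each row can then be assigned to a block so that it involves only variables of that block and its children. Each block receives $(K^{w+1}\gamma^{-1}\log R)^{O(1)}$ rows.

Give each block the bag made of its own rows and those of its parent. Rows sharing a variable lie in a common bag, and the bags containing a given row are connected. This is a tree decomposition, and Theorem C.1 yields (9). ∎

## D Regret upper bound

### D.1 The layered planner

Let $D$ be $3r$ plus the largest difference between two values of $\hat\theta$ within a factor. Let $L=\lceil40D^2/(\varepsilon r^2)\rceil$. Then $L\ge360$ and $2D/L\le r/60$. Define $X_j$ as in App. A.3, and let $\mathcal B(b)$ be the set of actions that agree with $b$ on some $X_j$.

Start from any action $b$. Repeat $\lceil\log_2(\rho D/r)\rceil$ times: replace $b$ by a maximizer of $\hat\theta$ over $\mathcal B(b)$. Then accept, with $\hat a=b$, if
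$$\hat\theta(b)-\hat\theta(a)\ge9r\,\mathrm{dist}(a,b)\qquad\text{for all }a\in\mathcal B(b).$$
Each maximization, and the final check, takes $L$ passes of VE at width at most $\omega L$. On acceptance, apply Lemma 5.4 to $\theta^+$.

To verify the requirements, let $a^j$ be $a$ with $X_j$ reset to $b$, for uniform $j$. As in App. A.3,
$$\mathbb E\,\hat\theta(a^j)\ge\hat\theta(a)-\tfrac r{60}\mathrm{dist}(a,b),\qquad \mathbb E\,\mathrm{dist}(a^j,b)\ge\tfrac{179}{180}\mathrm{dist}(a,b).$$
Averaging the check over the $a^j$ gives (P1). Then $\theta^+$ satisfies the hypotheses of Lemma 5.4, which gives (P2).

For (P3), suppose $\hat\theta$ has margin at least $10r$, and take $a$ to be its best action. By the first inequality, each iteration at least halves the gap of $b$. This gap starts at most at $\rho D$, so it ends at most at $r$, and hence at zero. The check then succeeds.

The planner runs in expected time $(\tilde AK^{\omega L})^{O(1)}$.

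### D.2 Proof of Theorem 6.1

Let BSM run forever. Steps 1–4 of a stage use only that stage's samples, so they are independent across stages. Write $\Delta^+$ for the gaps of $\theta^+$.

**Exploitation.** We first show that stage $k$ passes with $\hat a\ne a^\star$ with probability at most $e^{-\phi_k}$. Condition on $\hat\theta$, the planner's output and the drawn actions, and suppose the count condition of the test holds. The $\bar\theta_i$ are independent, with laws $\mathcal N(\theta_i,1/(2N_i))$. With $x_i=(|\theta_i-\hat\theta_i|-r)_+$, the stage passes with probability at most $\exp(-\sum_iN_ix_i^2)$.

If $x_i\ge r$ for an entry used by $\hat a$, then $N_ix_i^2\ge\phi_k$. Otherwise $|\theta_i-\hat\theta_i|\le2r$ on all such entries. Let $E$ be the set of entries used by $a^\star$ and not by $\hat a$. Since $\theta(a^\star)\ge\theta(\hat a)$,
$$\sum_{i\in E}x_i\ge\hat\theta(\hat a)-\hat\theta(a^\star)-3r|E|=\Delta^+(a^\star)>0.$$
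By Cauchy–Schwarz and (P2),
$$\sum_{i\in E}N_ix_i^2\ge\phi_k\,\frac{\Delta^+(a^\star)^2}{\sum_{i\in E}\tilde v_i^{-1}}\ge\phi_k.$$

If stage $k$ exploits a suboptimal action, then for some $j\le k$ the stages $j,\dots,k$ all passed with that candidate and $\Lambda=\sum_{l=j}^k\lambda l^3$. By independence, the expected number of such exploitation rounds, over all time, is at most
$$\sum_k\sum_{j\le k}2\prod_{l=j}^ke^{\lambda l^3-\phi_l}\le2\sum_kke^{-k}<2.\tag{16}$$

**Accurate stages.** Call stage $k$ *accurate* if $\|\hat\theta-\theta\|_\infty\le r/2$ and, in case the planner accepts, $\|\bar\theta-\theta\|_\infty\le r/2$ and the count condition holds.

Each empirical mean uses at least $m_k$ samples. It therefore errs by more than $r/2$ with probability at most $2(2\tilde Ak)^{-10}$.

For the counts, put $x=\phi_k\tilde v_i$. The number $B$ of drawn actions that use $i$ is binomial, with mean at least $(1+r)x$. Since $(1+r)(1-e^{-r})\ge r$, we have $\mathbb Ee^{-rB}\le e^{-rx}$. So $\mathbb P(B+m_k<x)\le e^{-rm_k}\le(2\tilde Ak)^{-10}$. A union bound gives
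$$\mathbb P(\text{stage }k\text{ is not accurate})\le\tilde A^{-9}k^{-10}/100.\tag{17}$$

If $\|\hat\theta-\theta\|_\infty\le r/2$, every difference $\theta(b)-\theta(a)$ is estimated within $r\,\mathrm{dist}(a,b)$. This has two consequences. First, if the planner accepts, (P1) gives $\hat a=a^\star$ and $\mu\ge7r$. With $z=4r/\mu\le4/7$, we then have
$$(1-z)\Delta(a)\le\Delta^+(a)\le\Delta(a)\qquad\text{for all }a.\tag{18}$$
Second, if $k\ge k_0:=\lceil11/\mu\rceil$, the planner accepts, by (P3). So every accurate stage $k\ge k_0$ passes with candidate $a^\star$.

**Estimation and exploration.** Let $Y_k$ be the sum of the gaps of the actions played in steps 1 and 3 of stage $k$. The rounds spent on $\mathcal A_0$ contribute at most $2m_k|\mathcal A_0|\Delta_{\max}$.

Suppose $\|\hat\theta-\theta\|_\infty\le r/2$ and the planner accepts. Then playing $\hat a$ costs nothing. By (18), an optimal allocation for $\theta$, divided by $(1-z)^2$, is feasible for $\theta^+$. So $C^\star_{\theta^+}\le(1-z)^{-2}C^\star_\theta$. By (P2) and (18) again, the true cost of $v$ is at most
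$$(1+\varepsilon_k)(1-z)^{-3}C^\star_\theta\le\big(1+\varepsilon_k+O(1/(k\mu))\big)C^\star_\theta .$$
The expected regret of the drawn actions is at most $(1+1/k)\phi_k$ times this cost, plus $\Delta_{\max}$.

Suppose instead that $\|\hat\theta-\theta\|_\infty>r/2$. By the mass bound in (P2), the drawn actions and $\hat a$ take $O(\tilde A^3k^5)$ rounds. By (17), they contribute $O(\Delta_{\max})$ in expectation. Altogether,
$$\mathbb EY_k\le y_k:=(1+\varepsilon_k)C^\star_\theta\lambda k^3+O\Big(\lambda k^2\big[(1+1/\mu)C^\star_\theta+|\mathcal A_0|\Delta_{\max}\log(2k)\big]\Big).\tag{19}$$

**Number of stages.** Let $X$ be the last inaccurate stage, or $0$ if there is none. By (17), $\mathbb EX^4=O(1)$ and $\mathbb P(X>0)\le1/\tilde A$. All stages from $s=k_0+X$ on pass with candidate $a^\star$. After $j$ of them, $\Lambda\ge\lambda j^4/4$. Hence the last stage $k_T$ that starts by round $T$ satisfies
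$$k_T\le s+\big\lceil(4\log T/\lambda)^{1/4}\big\rceil=X+O(H).$$
If $k_T>s$, the exploitation of stage $k_T-1$ ended before round $T$, so $\sum_{k=s}^{k_T-1}\lambda k^3\le\log T$. In all cases,
$$\sum_{k\le k_T}\lambda k^3\le\log T+\lambda s^4+\lambda k_T^3.\tag{20}$$

**Regret upper bound.** The event $\{k\le k_T\}$ depends only on the stages before $k$, so it is independent of $Y_k$. With (16), this gives
$$R(T)\le2\Delta_{\max}+\mathbb E\sum_{k\le k_T}y_k .$$
Insert (19) and (20), and use $\mathbb Es^4=O((1+1/\mu)H^3)$ and $\mathbb E[k_T^3\log(2k_T)]=O(H^3\log H)$. The excess $\varepsilon_k-\varepsilon\le1/k$ is absorbed by the second term of (19). This proves part 1.

If $\varepsilon_k\to0$, then for each $\varepsilon>0$ only finitely many stages have $\varepsilon_k>\varepsilon$. They add a constant to (10). Since $H^3\log H=o(\log T)$, we get $\limsup_TR(T)/\log T\le C^\star_\theta$ on every instance. Theorem 4.1 then gives part 2.

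For part 3, use the event $\{X=0\}$, on which $k_T=O(H)$. Its probability is at least $1/2$, and it implies $\|\hat\theta-\theta\|_\infty\le r/2$ in every stage. So it suffices to bound the expected planning time for such $\hat\theta$. If the planner accepts, the gap ratio of $\theta^+$ is at most $7\kappa/3$ by (18), and (9) applies. If the means lie in $[0,1]$, the layered planner has $D\le5$, and so $L=O(k^2/\varepsilon_k)$. ∎

## E Complexity results

We prove Proposition 4.2 by reduction from Partition: given positive integers $z_1,\dots,z_n$, decide whether $\sigma\cdot z=0$ for some $\sigma\in\{\pm1\}^n$. Let $t=c/(n^2\|z\|_1^3)$, where $c>0$ is a small rational constant. Put $b=tz$ and $B=\|b\|_1$. Then $nB\le c$ and $n^2B^3=ct^2$.

**The instance.** Take a central agent with actions $\{0,1\}$ and $n$ outer agents with actions $\{\pm1\}$. Factor $j$ joins the centre to outer agent $j$, with means
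$$\theta_j(0,+1)=0,\qquad\theta_j(0,-1)=-1,\qquad\theta_j(1,\sigma_j)=-1/n-\sigma_jb_j.$$
The unique best action is $(0,+1,\dots,+1)$. The two central actions use disjoint entries, so the lower bound problem splits in two. The part with central action $0$ has value $n$.

In the other part, the action $\sigma$ has gap $1+\sigma\cdot b$. An allocation of mass $M$ and mean $x\in(-1,1)^n$ has marginals $M(1\pm x_j)/2$ and cost $M(1+b\cdot x)$. Every such $x$ arises from a product measure. Minimizing over $M$ gives $C^\star_\theta=n+2n\inf_x\Phi(x)$, where
$$\Phi(x)=(1+b\cdot x)\max_\sigma\frac{n^{-1}\sum_j(1+\sigma_jx_j)^{-1}}{(1+\sigma\cdot b)^2}.$$

**Expansion.** We have $\Phi(0)\le(1-B)^{-2}$ and $\Phi(x)\ge(1-B)(1+\|x\|_1/n)/(1+B)^2$. So we may restrict to $\|x\|_1=O(nB)$. Write $x=-n(2b+y)$. The numerator above equals
$$(1+\sigma\cdot b)^2+\sigma\cdot y-(\sigma\cdot b)^2+\|x\|_2^2/n+O(n^2B^3).$$
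Hence
$$\Phi(x)=1+b\cdot x+\frac{\|x\|_2^2}n+\max_\sigma\big[\sigma\cdot y-(\sigma\cdot b)^2\big]+O\big(B\|y\|_1+n^2B^3\big).$$
This is at least $1+\|y\|_1/2-O(nB^2)$, and it equals $1+O(nB^2)$ at $y=0$. So we may further restrict to $\|y\|_1=O(nB^2)$. In that range, $b\cdot x+\|x\|_2^2/n=2n\|b\|_2^2+O(n^2B^3)$.

By the symmetry $\sigma\mapsto-\sigma$, the maximum is at least $-\min_\sigma(\sigma\cdot b)^2$, with equality at $y=0$. Therefore
$$\inf_x\Phi(x)=1+2n\|b\|_2^2-t^2\min_\sigma(\sigma\cdot z)^2+O(ct^2).$$
For small $c$, the error is below $t^2/4$. The minimum is $0$ if a partition exists and at least $1$ otherwise. Since $C^\star_\theta=O(n)$, a relative accuracy equal to a small constant times $t^2$ decides Partition. The logarithm of the inverse of this accuracy is polynomial in the input length. ∎
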